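# The Exchange Rate Between Conversation and Communication in Multi-Agent Conversational Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent conversational bandits, $M$ agents with private arm sets learn a $d$-dimensional preference vector over $T$ rounds, helped by a server and by questions about key terms. The MACO algorithm of Dai et al. exchanges $O(d^2M\log T)$ real numbers. We study how far this cost can be reduced when it is counted in bits, silence carries no information, and key terms are agreed with the server.

We prove a regret lower bound for policies that use $b$ bits and $B$ conversations per agent. For large $d$, it holds for every key-term set, even if the server already knows the preference vector. Under MACO's coverage condition, two algorithms show that the bound is tight.

- With two arms per agent, $d\to\infty$, $M/d\to\infty$ and $dM\le T\le 2^{d/\log d}$, order-optimal regret costs $(\frac12+o(1))\,d\log_2\frac{MT}{B+d^2}$ bits per agent.
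- With $A$ arms, one conversation per round and $T\ge d\max\{d,M\}$, expected regret $O(\sqrt{dMT\log A})$ needs only $O(d\log M)$ bits per agent. This is optimal for large $d$ when $A\ge d/2$ and $M\ge C\log^2A$.

The lower bound rests on the sharp Hausdorff–Young inequality.

## 1 Introduction

Dai et al. (2025) model the selection of LLM responses on many devices as a multi-agent conversational bandit. Each device holds its own candidate responses, or arms. A server combines the feedback and chooses key terms on which users are questioned. Their analysis of MACO reports three quantities: regret $\widetilde O(\sqrt{dMT})$, communication of $O(d^2M\log T)$ scalars, and a conversation frequency that is constant in the worst case.

Only the regret comes with a lower bound, and a regret of that order is attainable without any conversation (Huang et al. 2021). It is therefore unclear how far the other two costs can be lowered, or what the conversations buy. We show that they buy communication, and we determine the price. There are three obstacles.

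❶ **The answer is short.** An agent with two fixed arms needs to learn one bit. Counting what it must learn cannot give a bound that grows with $d$ or $T$.

❷ **Both directions matter.** The agent may describe its arms, the server may describe the preference vector, or they may interleave the two. A bound on one direction does not control the total.

❸ **Conversations are a side channel.** Their answers are real numbers, obtained adaptively, and they are not charged as communication.

Our contributions are as follows.

- **Lower bound.** For large $d$ and $2\le A\le d/2$ arms, we bound the regret of every policy in the model of Section 2 in terms of $b$ and $B$ (Theorem 1).
- **Sharp exchange rate.** For two arms and key terms that cover the space, we give a matching algorithm (Theorem 2). In the asymptotic range stated in the abstract, the two bounds agree in the leading constant (Corollary 1). To leading order, each halving of $B+d^2$ costs $d/2$ bits per agent.
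- **Horizon-free communication.** With covering key terms, $B=T$ and $T\ge d\max\{d,M\}$, a total of $O(dM\log M)$ bits suffices for any number of arms (Theorem 3). For large $d$, $A\ge d/2$ and $M\ge C\log^2 A$, no policy with this regret uses fewer bits in order, and none with $B=o(T)$ has a cost bounded in $T$ (Corollary 2).

## 2 System Model

### 2.1 Multi-Agent Bandits with Conversations

An instance consists of a vector $\theta^*\in\mathbb R^d$ with $\|\theta^*\|\le1$ and, for each agent $m\in[M]$, a fixed set $\mathcal A_m$ of at most $A$ unit vectors. Only agent $m$ knows $\mathcal A_m$. Everyone knows $d,M,T,A$ and a finite set $\mathcal K$ of unit key-term vectors.

In round $t$, agent $m$ pulls $x_{m,t}\in\mathcal A_m$ and observes $\langle x_{m,t},\theta^*\rangle$ plus noise. It may also hold one conversation on a key term $\tilde x\in\mathcal K$ and observe $\langle\tilde x,\theta^*\rangle$ plus noise. The noise variables are independent, centered and 1-subgaussian. The regret is
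$$R_M(T)=\sum_{m=1}^M\sum_{t=1}^T\Big(\max_{x\in\mathcal A_m}\langle x,\theta^*\rangle-\langle x_{m,t},\theta^*\rangle\Big).$$

### 2.2 Distributed Communication Model

Each agent has a two-way link to the server. Public and private randomness are free, and the number of exchanges is unrestricted. We count bits, since one real number can encode an arbitrary message. The public randomness and the bits already exchanged on link $m$ must determine:

- **(C1)** whether another bit will be sent on that link, by whom, and in which round;
- **(C2)** whether agent $m$ converses in the current round, and on which key term.

Rule (C1) is the usual convention that silence carries no information. Without it, the timing of one bit could convey $\log_2T$ bits. Rule (C2) describes MACO's architecture, in which the server assigns key terms. We also give a bound without (C2).

A **$(b,B)$-policy** uses, in expectation on every instance, at most $Mb$ bits and $MB$ conversations in total. Uploads and downloads both count. Let $R_A^*(b,B)$ be the infimum over these policies of the worst-case expected regret.

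## 3 Algorithm Design

The algorithms use the coverage condition of Dai et al. The lower bound does not need it.

**Condition 1 (Coverage).** For every unit vector $v$, some $\tilde x\in\mathcal K$ has $\langle\tilde x,v\rangle\ge\beta$.

We treat $\beta>0$ as a constant, on which the constants in upper bounds may depend. Both algorithms use three tools.

*Local estimates.* By convex separation, Condition 1 puts $\beta e_i$ in the convex hull of $\mathcal K$. Use public randomness to draw a key term with mean $\beta e_i$, and divide the answer by $\beta$. This estimates $\theta_i^*$ without bias. Cycling through the coordinates for $t\ge d$ conversations gives an estimate $\hat\theta_m(t)$. Its coordinate errors are centered, $O(\sqrt{d/t})$-subgaussian, and independent across coordinates and agents.

*Rounding.* The map $\mathsf Q_\alpha$ rounds each coordinate to an adjacent multiple of $\alpha$, independently and without bias.

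*Coding.* Unless stated otherwise, a number equal to $z$ grid steps is sent with a prefix code of $O(\log(2+|z|))$ bits.

### 3.1 Two Arms and Any Conversation Budget

Let $z_m$ be the difference between the two arms of agent $m$, and let $\Delta_m=\langle z_m,\theta^*\rangle$. The agent uploads a coarse copy of $z_m$ and corrects for the remainder using its own conversations. Better local estimates permit a coarser copy.

Fix a precision $\alpha\in(0,1]$. Phase $p\in[P]$ has length $n_p=2\lceil T\,2^{-(3/2)^{P-p}}\rceil$, where $P$ is the least positive integer for which $n_1=2$. Play stops after round $T$. Put
$$\bar d=d+\frac{\alpha^2dMT}{B+d^2},\qquad \epsilon_p=\sqrt{\frac{\bar d}{Mn_p}}.$$

**Algorithm 1.** Agent $m$ converses in the first $B$ rounds. At the start it uploads $\tilde z_m=\mathsf Q_{\alpha/\sqrt d}(z_m)$ with a fixed-length code and keeps $q_m=z_m-\tilde z_m$. Phase $p$ runs as follows.

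1. The agent sets $w_{m,1}=1/2$, or $w_{m,p}=(2+|\hat\Delta_{m,p-1}|/\epsilon_{p-1})^{-1}$ if $p>1$. It pulls each arm $N_m=\lceil w_{m,p}n_p\rceil$ times and records the difference $Y_m$ of the two sample means. In the remaining rounds it pulls the arm favored by $\hat\Delta_{m,p-1}$.
2. It sets $u_m=\hat\theta_m(\min\{n_p,B\})$ if $\min\{n_p,B\}\ge d^2$, and $u_m=0$ otherwise. It uploads $N_m$ and the nearest multiple $Y'_m$ of $1/T$ to $Y_m-\langle q_m,u_m\rangle$.
3. The server finds a minimizer $\tilde\theta$ of $\sum_mN_m(Y'_m-\langle\tilde z_m,\theta\rangle)^2$ over the unit ball. It returns the nearest multiple of $1/T$ to $\langle\tilde z_m,\tilde\theta\rangle$.
4. The agent adds $\langle q_m,u_m\rangle$ to this number to obtain $\hat\Delta_{m,p}$.

### 3.2 Any Arm Pool and One Conversation per Round

Agents that converse in every round each learn the leading digits of $\theta^*$ alone. Those digits never need to be sent.

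Let $t_0=d\lceil T/(dM)\rceil$. The checkpoints are the times $t_p=4^pt_0\le T$ for $p\ge0$, and $\sigma_p=\sqrt{d/t_p}$. A bar denotes an average over agents. The constants $C_1$ and then $C_2$ are chosen sufficiently large.

**Algorithm 2.** Every agent converses in every round. It plays arbitrarily for $d$ rounds, and then greedily for its local estimate until round $t_0$. Checkpoint $p$ runs as follows.

1. Agent $m$ computes $v_{m,p}=\mathsf Q_{\sigma_p}(\hat\theta_m(t_p))$.
2. If $p=0$, agent 1 sends everyone, through the server, a public random hash of $v_{1,0}$ with $\lceil C_2d\log_2M\rceil$ bits. Agent $m$ lets $\rho_m$ be a point of $\sigma_0\mathbb Z^d$ that has this hash and lies within $C_1M\sigma_0\sqrt d$ of $v_{m,0}$. If there is none, it sets $\rho_m=v_{m,0}$.
3. The agent uploads $v_{m,0}-\rho_m$ if $p=0$, and $v_{m,p}-v_{m,p-1}$ otherwise.
4. The server computes $g_p=\mathsf Q_{\sigma_p/\sqrt M}(\bar v_p-\bar\rho)$ and sends $g_p-g_{p-1}$ to every agent, where $g_{-1}=0$.
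5. Agent $m$ plays greedily for $\rho_m+g_p$ until the next checkpoint or the horizon.

Both algorithms obey (C1) and (C2).

## 4 Performance Analysis

All proofs are in the appendix.

**Theorem 1 (Regret Lower Bound).** For each $\eta\in(0,1)$ there are $c>0$ and $d_0$ with the following property. For $d\ge d_0$, $2\le A\le d/2$, every key-term set, all $M,T\ge1$ and all $b,B\ge0$,
$$R_A^*(b,B)\ \ge\ c\,MT\,\min\left\{\sqrt{\frac AT},\ \sqrt{\frac{d}{B+d^2}}\;2^{-(1+\eta)b/(d-A)}\right\}.$$
The bound holds with Gaussian noise, even if the server is told $\theta^*$. Without (C2), it holds with $dB$ in place of $B$.

**Remark 1.** The first term, $M\sqrt{AT}$, is the order of regret of agents that never communicate. Collaboration therefore gains at most a constant factor until the second term becomes the smaller one. The obstruction involves both directions: if the server knew $\theta^*$ and either direction were free, $\lceil\log_2A\rceil$ bits in the other would give zero regret.

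For Theorems 2 and 3, assume Condition 1, $d\ge4$, $M\ge2$ and $T\ge d\max\{d,M\}$.

**Theorem 2 (Upper Bound for Two Arms).** There is $b_0=O(d+\log T\log\log T)$ such that, for $b\ge b_0$ and every integer $0\le B\le T$, Algorithm 1 with $\alpha=2^{-(b-b_0)/d}$ gives
$$R_2^*(b,B)=O\left(\sqrt{dMT}+MT\sqrt{\frac d{B+d^2}}\;2^{-(b-b_0)/d}+M\log\log T\right).$$

**Theorem 3 (Horizon-Free Communication).** For every $A\ge2$, Algorithm 2 has expected regret $O(\sqrt{dMT\log A})$ and uses $O(dM\log M)$ bits in expectation.

**Corollary 1 (Exchange Rate).** Assume Condition 1 and $A=2$. Let $d\to\infty$ and $M/d\to\infty$, with $dM\le T\le2^{d/\log d}$ and any integer $0\le B\le T$. With unlimited communication, the minimax regret is $\Theta(\sqrt{dMT})$. For every sufficiently large constant $\Gamma$,
$$\inf\big\{b:R_2^*(b,B)\le\Gamma\sqrt{dMT}\big\}=\Big(\frac12+o(1)\Big)\,d\log_2\frac{MT}{B+d^2}.$$

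**Remark 2.** If also $\log M/\log d\to\infty$, the same formula holds without (C2), because replacing $B$ by $dB$ changes only a lower-order term. The cost is caused by the arm sets being private. If the server knew them, Algorithm 1 could take $\tilde z_m=z_m$ and would need only $O(\log T\log\log T)$ bits per agent.

**Corollary 2 (Bound on Conversation Frequency).** There is an absolute constant $C$ with the following property. Let $d\ge C$, $A\ge d/2$, $\Gamma\ge1$, $M\ge C\Gamma^4$, $T\ge d^2$ and $B\le T$. Every $(b,B)$-policy with worst-case expected regret at most $\Gamma\sqrt{dMT}$ has
$$b\ge\frac d{12}\log_2\frac{MT}{B+d^2}.$$

**Remark 3.** Take $\Gamma=O(\sqrt{\log A})$ in this range.

1. With $B=T$, the bound is $\Omega(d\log M)$, so the communication in Theorem 3 is optimal.
2. With $B=o(T)$ and the other parameters fixed, communication must diverge as $T\to\infty$.
3. With $B\le T^{0.99}$, as for a logarithmic conversation schedule, it must grow as $\Omega(dM\log T)$.

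So the factor $\log T$ in MACO's communication can be removed, but not while the conversation frequency tends to zero.

## 5 Related Work

Conversational bandits are due to Zhang et al. (2020). Huang et al. (2021) study fixed heterogeneous arm sets without conversations. FedConPE (Li, Liu and Lui 2024) and MACO add conversations and report $O(d^2M\log T)$ communicated scalars. Neither gives a communication lower bound.

The closest bandit lower bounds are two. Amani et al. (2023) prove an $\Omega(dM)$ bit bound for contexts redrawn in every round. Salgia and Zhao (2023) give upper and lower bounds of order $d\log T$ bits per agent for a shared unit ball of actions. In both settings, describing a good policy already takes $\Omega(d)$ bits, and there are no conversations. Theorem 1 applies when a good policy is a single bit, and it identifies the dependence on $B$.

Our proof concerns two-party inner products. Chakrabarti and Regev (2012) prove the $\Omega(d)$ bound for Gap-Hamming. Pagh and Sivertsen (2020) obtain $d\log_2(1/\varepsilon)-O(d)$ for deterministic one-way protocols with additive error $\varepsilon$. Blanc et al. (2026) treat exact sign tests with polynomial messages. We need a sharp constant for randomized interactive protocols with a real-valued side channel. The argument combines the discrepancy method (Chor and Goldreich 1988) with averaging a Fourier transform over directions, as in Kaufman's (1968) proof of the projection theorem. Beckner's (1975) constant removes a loss of order $d\log d$ bits that the plain $L^2$ argument would incur.

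The algorithms adapt known ideas. Algorithm 1 uses inverse-gap weighting (Abe and Long 1999; Simchi-Levi and Xu 2022). Algorithm 2 uses decoding with side information (Wyner and Ziv 1976). Its silent first $T/M$ rounds follow Wang et al. (2020), who obtain horizon-free communication for unstructured arms shared by all agents.

## 6 Conclusion and Future Work

Conversations substitute for communication at a logarithmic rate. We determined this rate, including its constant, for two arms in the range of Corollary 1. For large arm pools with a conversation in every round, we determined the communication cost up to a constant factor in the range of Remark 3.

Two questions remain open. For large pools and $B\ll T$, we have no matching algorithm. When agents choose key terms privately, we do not know how much of the factor $d$ multiplying $B$ is necessary.

## A Proof Appendix

### A.1 Facts

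Write $\hat f(\xi)=\int e^{i\langle\xi,v\rangle}f(v)\,dv$, and let $\varphi$ denote the standard Gaussian density.

**Fact 1 (Beckner 1975).** For $2\le q<\infty$, $1/p+1/q=1$ and $f\in L^p(\mathbb R^r)$,
$$\|\hat f\|_q\le(2\pi)^{r/q}\big(p^{1/p}/q^{1/q}\big)^{r/2}\|f\|_p.$$

We have $p^{q/p}=(q/(q-1))^{q-1}\le e$, and a probability density satisfies $\|f\|_p^q\le\|f\|_\infty$. Hence every bounded probability density obeys
$$\int|\hat f|^q\le(2\pi)^r(e/q)^{r/2}\|f\|_\infty.\tag{1}$$

**Fact 2 (Lattimore and Szepesvári 2020, Chapters 14–15).** Suppose two experiments $P,P'$ differ only by a shift $\epsilon$ in the mean of one unit-variance Gaussian arm, which is pulled $N$ times. Then $\mathrm{KL}(P\|P')=\epsilon^2\mathbb E_P[N]/2$. Also $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}$.

**Fact 3.** Let $\xi\in\mathbb R^d$ have independent, centered, $\sigma$-subgaussian coordinates. Then $\mathbb E e^{c\|\xi\|^2/\sigma^2}\le2^d$ for an absolute $c>0$. For any $A\ge2$ unit vectors $x_a$, we have $\mathbb E\max_a|\langle x_a,\xi\rangle|=O(\sigma\sqrt{\log A})$.

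### A.2 Short Protocols Cannot Detect a Small Shift

Let $x,\vartheta$ be independent standard Gaussian vectors in $\mathbb R^r$, and put $U=\langle x,\vartheta\rangle/\sqrt r$. Say that $\Phi:\mathbb R^r\times\mathbb R\times\mathbb R^r\to[0,1]$ has **cost $L\ge0$** if
$$\Phi(x,u,\vartheta)=\int a_\tau(x,u)\,g_\tau(\vartheta)\,Q(d\tau)$$
for jointly measurable $a,g$ with values in $[0,1]$ and a measure $Q$ of mass at most $2^L$.

Fix such a $\Phi$ and a number $k\ge2$ with $r\ge2k$. Put $\omega=\sqrt{ek}\,2^{L/r}$.

**Lemma 1 (Fourier Decay).** For all $u\in\mathbb R$ and $t\ne0$,
$$\big|\mathbb E[\Phi(x,u,\vartheta)e^{itU}]\big|\le(\omega/|t|)^k.$$

*Proof.* Let $\mu_\tau=\mathbb Eg_\tau(\vartheta)$, and discard those $\tau$ with $\mu_\tau=0$. The probability density $f_\tau=g_\tau\varphi/\mu_\tau$ is at most $(2\pi)^{-r/2}/\mu_\tau$. The measure
$$\nu(d\tau,dx)=\mu_\tau\,a_\tau(x,u)\,\varphi(x)\,dx\,Q(d\tau)$$
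has mass $\mathbb E\Phi(x,u,\vartheta)\le1$. The expectation in the lemma equals $\int\hat f_\tau(tx/\sqrt r)\,d\nu$.

Take $q=r/k\ge2$. Bound $\varphi$ by $(2\pi)^{-r/2}$, change variables, and apply (1):
$$\int|\hat f_\tau(tx/\sqrt r)|^q\varphi(x)\,dx\le(2\pi)^{-r/2}\Big(\frac{\sqrt r}{|t|}\Big)^r\int|\hat f_\tau|^q\le\frac1{\mu_\tau}\Big(\frac{ek}{t^2}\Big)^{r/2}.$$
Since $a_\tau\le1$, it follows that
$$\int|\hat f_\tau(tx/\sqrt r)|^q\,d\nu\le2^L(ek/t^2)^{r/2}=(\omega/|t|)^r.$$
Hölder's inequality for $\nu$, whose mass is at most 1, completes the proof. ∎

**Lemma 2 (Shift Insensitivity).** For $\zeta\in(0,1)$ there is $c_1=c_1(k,\zeta)\in(0,1]$ such that
$$\big|\mathbb E\Phi(x,U,\vartheta)-\mathbb E\Phi(x,U-\delta,\vartheta)\big|\le\zeta\qquad\text{whenever }0\le\delta\le c_12^{-\frac k{k-1}\frac Lr}.$$

*Proof.* Let $W=3/\sqrt\zeta$ and
$$\psi(v)=\mathbb E\big[\Phi(x,U-v,\vartheta)\,\mathbf 1\{|U-v|\le W\}\big]\in[0,1].$$
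We have $\mathbb EU^2=1$ and $\mathbb E(U-\delta)^2\le2$. By Chebyshev's inequality, replacing the two expectations by $\psi(0)$ and $\psi(\delta)$ costs at most $3/W^2=\zeta/3$ in total.

The function $\psi$ is continuous. Indeed, for $x\ne0$ the image of the measure $g_\tau\varphi\,d\vartheta$ under $\vartheta\mapsto U$ has a density $F_{\tau,x}$ of mass at most 1. Then $\psi(v)$ is the integral of $\int_{-W}^Wa_\tau(x,u)F_{\tau,x}(u+v)\,du$ against $\varphi(x)\,dx\,Q(d\tau)$. Continuity follows from continuity of translation in $L^1$ and dominated convergence.

Substituting $u=U-v$ shows that $\psi$ is integrable and that
$$\hat\psi(t)=\int_{-W}^We^{-itu}\,\mathbb E[\Phi(x,u,\vartheta)e^{itU}]\,du.$$
By Lemma 1, $|\hat\psi(t)|\le2W(\omega/|t|)^k$.

Fix a Schwartz function $K$ with $0\le\hat K\le1$ and $\hat K=1$ on $[-1,1]$. Let $K_\lambda(v)=\lambda K(\lambda v)$ with $\lambda=(6W/\zeta)\,\omega^{k/(k-1)}$. Fourier inversion gives
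$$\|\psi-\psi*K_\lambda\|_\infty\le\frac1{2\pi}\int_{|t|>\lambda}|\hat\psi|\le W\omega^k\lambda^{1-k}\le\zeta/6.$$
Since $|\psi|\le1$, the function $\psi*K_\lambda$ is $\lambda\|K'\|_1$-Lipschitz. Thus $|\psi(\delta)-\psi(0)|\le\zeta/3+\lambda\|K'\|_1\delta$. For small enough $c_1$, the last term is at most $\zeta/3$. ∎

### A.3 Proof of Theorem 1

Choose $\kappa\in(0,1/4]$ and $k\ge2$ with $\frac k{(k-1)(1-\kappa)^2}\le1+\eta$. Set
$$\zeta=\frac\kappa{10},\quad n=A-1,\quad r=d-A\ge\frac d2,\quad b'=\frac{b+1}{(1-\kappa)^2},\quad B'=\Big\lfloor\frac{2B}\zeta\Big\rfloor+1,$$
$$s^2=\frac{\zeta d}{16(B+d^2)},\qquad L=b'+\frac{2d}\zeta,\qquad \epsilon=\min\Big\{2\zeta\sqrt{\frac nT},\ \frac{c_1s}6\,2^{-\frac k{k-1}\frac Lr}\Big\}.$$
Take $d_0\ge4k$ so large that $d\,2^{d/2}e^{-d}\le\zeta$ for all $d\ge d_0$. Since $L/r\le b'/r+4/\zeta$, it suffices to prove that every $(b,B)$-policy has expected regret at least $\kappa^2\epsilon MT/8$ on some instance.

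**Step 1: the random instance.** Draw $\theta\sim N(0,s^2I_{d-2})$ and let $\theta^*=(\theta,\frac12,0)$. Call $\theta$ *valid* if $\|\theta\|^2\le ds^2/\zeta$. Validity fails with probability at most $\zeta$, and it implies $\|\theta\|\le1/4$. If $\theta$ is invalid, we do not run the experiment and count all costs as zero.

For each agent independently, draw $x_1,\dots,x_n\sim N(0,I_{d-2}/(16d))$ and an index $J$, all independent of each other and of $\theta$. Let $\Pr(J=0)=1-\kappa$ and $\Pr(J=j)=\kappa/n$ for $j\in[n]$. Define the offsets
$$o_i=\langle x_i,\theta\rangle-\epsilon\mathbf 1\{J=i\}.$$

Call the input $(x_i,o_i)_{i\le n}$ *valid* if $\|x_i\|\le1/2$ and $|o_i|\le1/4$ for every $i$. For valid $\theta$, the first condition implies the second, as $\epsilon\le1/24$. By a chi-square Chernoff bound, the first condition fails with probability at most $n2^{d/2}e^{-d}\le\zeta$.

An agent with invalid input receives one fixed arm. An agent with valid input receives
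$$\text{arm }0:\ \big(0,\ \epsilon,\ \sqrt{1-\epsilon^2}\big),\qquad \text{arm }i:\ \Big(x_i,\ -2o_i,\ \sqrt{1-\|x_i\|^2-4o_i^2}\Big).$$
These are unit vectors. Arm 0 has mean $\epsilon/2$, and arm $i\ge1$ has mean $\epsilon\mathbf 1\{J=i\}$. All noise is standard Gaussian.

**Step 2: the budget event.** Choose an agent $m$ uniformly. Let $P_j$ be the law of the experiment given that this agent has $J=j$. Define two events:

- $G$: both $\theta$ and the agent's input are valid, its link carries at most $b'$ bits, and it holds at most $B'$ conversations.
- $E$: the agent pulls arm 0 at least $T/2$ times.

Under $P_0$, its expected numbers of bits and conversations are at most $b/(1-\kappa)$ and $2B$. Markov's inequality gives
$$P_0(G)\ge1-2\zeta-(1-\kappa)-\zeta=\kappa-3\zeta.\tag2$$

**Step 3: changing the rewards.** Let $H_j$ be the experiment $P_0$ with one change: the rewards of arm $j$ of agent $m$ have mean $\epsilon$. All feature vectors stay as in $P_0$. The agent makes at most $T$ pulls, so Fact 2 and Jensen's inequality give
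$$\frac1n\sum_{j=1}^n\mathrm{TV}(P_0,H_j)\le\sqrt{\frac{\epsilon^2T}{4n}}\le\zeta.\tag3$$

**Step 4: changing the offset.** The experiments $H_j$ and $P_j$ generate rewards in the same way. They differ only in the offset $o_j$ shown to the agent.

**Lemma 3 (The Offset Is Hidden).** For every $j\in[n]$, $|H_j(G\cap E)-P_j(G\cap E)|\le\zeta$.

*Proof.* Fix $m$ and the public randomness, and view both experiments as one two-party protocol.

- Alice holds the input $I=(x_i,o_i)_{i\le n}$ and runs agent $m$. She samples her own rewards, with mean $\epsilon/2$ for arm 0, mean $\epsilon$ for arm $j$, and mean 0 for the other arms.
- Bob holds $\theta$. He runs the server, draws and runs all other agents, and supplies the answers to Alice's conversations. In particular, the server may know $\theta^*$.

This protocol is defined for every pair $(I,\theta)$, whether or not the offsets agree with $\theta$. Let $\Psi(I,\theta)\in[0,1]$ be the probability of $G\cap E$.

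*Factorization.* A transcript is $\tau=(\pi,y)$, where $\pi$ is the bit string on the link and $y$ lists the answers. By (C1), the complete strings $\pi$ form a prefix-free set, so at most $2^{b'}$ of them have length at most $b'$. By (C2), $\pi$ determines the key terms $\tilde x_1,\dots,\tilde x_N$. Let
$$p_\pi(y\mid\theta)=\prod_{l\le N}\varphi\big(y_l-\langle\tilde x_l,\theta^*\rangle\big).$$
Multiply the conditional probabilities of the successive items of $\tau$ and group the factors by sender. This gives
$$\Psi(I,\theta)=\sum_{\pi:\ |\pi|\le b',\ N\le B'}\ \int a_\tau(I)\,h_\tau(\theta)\,p_\pi(y\mid\theta)\,dy,$$
with $a_\tau,h_\tau\in[0,1]$. Here $a_\tau$ accounts for Alice's bits, the validity of $I$ and the event $E$. The factor $h_\tau$ accounts for Bob's bits and the validity of $\theta$.

*The cost of the answers.* For fixed $\pi$, let $p_\pi(y)$ be the average of $p_\pi(y\mid\theta)$ over $\theta\sim N(0,s^2I_{d-2})$. This is a probability density in $y$. By Bayes' formula, $p_\pi(y\mid\theta)/p_\pi(y)$ is the ratio of posterior to prior density in a Gaussian linear model with fixed design. The posterior precision is $s^{-2}I_{d-2}+\Lambda$, where $\Lambda\succeq0$ and $\operatorname{tr}\Lambda\le B'$. Since $s^2B'\le d$, every valid $\theta$ satisfies
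$$\frac{p_\pi(y\mid\theta)}{p_\pi(y)}\le\det(I_{d-2}+s^2\Lambda)^{1/2}\,e^{\|\theta\|^2/(2s^2)}\le e^{d/2+d/(2\zeta)}\le e^{d/\zeta}.\tag4$$
Define $g_\tau(\theta)=e^{-d/\zeta}h_\tau(\theta)\,p_\pi(y\mid\theta)/p_\pi(y)\in[0,1]$. Let $Q$ assign to each $\pi$ in the sum the measure $e^{d/\zeta}p_\pi(y)\,dy$. Then $\Psi=\int a_\tau g_\tau\,dQ$, and $Q$ has mass at most $2^{b'}e^{d/\zeta}\le2^L$.

*Reduction to one inner product.* Condition on $(x_i)_{i\ne j}$ and on the projections of $\theta$ and $x_j$ onto their span. In both experiments this fixes every $o_i$ with $i\ne j$. Almost surely, the orthogonal complement of the span has dimension $(d-2)-(n-1)=r$.

In that complement, the components of $\theta$ and $x_j$ are $s\vartheta$ and $x/(4\sqrt d)$, where $\vartheta,x$ are independent standard Gaussian vectors. For a constant $o$ fixed by the conditioning,
$$o_j=o+\frac{s\sqrt r}{4\sqrt d}\,u,\qquad u=\begin{cases}U&\text{under }H_j,\\ U-\delta&\text{under }P_j,\end{cases}\qquad \delta=\frac{4\epsilon\sqrt d}{s\sqrt r}\le\frac{6\epsilon}s.$$
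Now $I$ is a function of $(x,u)$ and $\theta$ is a function of $\vartheta$. So $\Psi$ is a function $\Phi(x,u,\vartheta)$ of cost $L$, and Lemma 2 applies by the choice of $\epsilon$. The conditioned variables have the same law in both experiments, and averaging over them proves the lemma. ∎

**Step 5: the regret.** By (2), (3) and Lemma 3,
$$P_0(G\cap E^c)+\frac1n\sum_{j=1}^nP_j(G\cap E)\ge P_0(G)-2\zeta\ge\frac\kappa2.$$
The agent's regret is at least $\epsilon T/4$ on $G\cap E^c$ when $J=0$, and on $G\cap E$ when $J\ne0$. Since $1-\kappa\ge\kappa$, the expected total regret under our distribution is at least $M\cdot\kappa\cdot\frac\kappa2\cdot\frac{\epsilon T}4$. Some instance with valid $\theta$ attains this bound.

**Without (C2).** Define $s^2$ with $dB$ in place of $B$. Only Lemma 3 needs a change. Instead of answering conversations, Bob initially sends $S_0\sim N(\Lambda_0\theta^*,\Lambda_0)$, where $\Lambda_0=B'I_d$. Alice simulates her first $B'$ answers as follows.

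Suppose that, given $\theta^*$ and the simulated past, $S_{l-1}\sim N(\Lambda_{l-1}\theta^*,\Lambda_{l-1})$. Let $\tilde x_l$ be the next key term and put $\Lambda_l=\Lambda_{l-1}-\tilde x_l\tilde x_l^{\mathsf T}$. This matrix is positive semidefinite for $l\le B'$.

Consider independent variables $y_l\sim N(\langle\tilde x_l,\theta^*\rangle,1)$ and $S_l\sim N(\Lambda_l\theta^*,\Lambda_l)$. The statistic $y_l\tilde x_l+S_l$ is sufficient for $\theta^*$ and has the law of $S_{l-1}$. Alice samples $(y_l,S_l)$ from its conditional law given that this statistic equals $S_{l-1}$. By sufficiency, she does not need $\theta^*$ to do so. The answer has the correct law, and the induction continues.

The limit of $B'$ conversations is now part of Alice's factor. Inequality (4) holds with $y=S_0$ and $\Lambda=B'I_{d-2}$, because now $s^2dB'\le d$. The rest of the proof is unchanged. ∎

### A.4 Proof of Theorem 2

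**Schedule.** We have $P=O(\log\log T)$ and $n_P\ge T$. For $p<P$, put $\lambda=2^{(3/2)^{P-p-1}}$. Minimality of $P$ gives $T/\lambda>1$, so $n_{p+1}\le4T/\lambda$. Also $n_p\ge2T\lambda^{-3/2}$. Hence $n_{p+1}/\sqrt{n_p}\le3\sqrt T\lambda^{-1/4}$, and
$$\sum_{p<P}n_{p+1}/\sqrt{n_p}=O(\sqrt T).\tag5$$
Since $n_p$ is even and $w_{m,p}\le1/2$, we have $N_m\le n_p/2$, so each phase is feasible.

**Communication.** The vector $\tilde z_m$ has norm at most 3. Comparing volumes shows that it has at most $(C/\alpha)^d$ possible values. Each phase uses $O(\log T)$ further bits per agent in expectation. The total per agent is $d\log_2(1/\alpha)+O(d+P\log T)$, which is at most $b$ for a suitable $b_0$.

**Estimation.** Consider a completed phase $p$, so that $n_p\le T$. Let $D_{m,p}=|\hat\Delta_{m,p}-\Delta_m|$.

The vector $q_m$ is independent of $u_m$. Its coordinates are independent and centered, with variance at most $\alpha^2/d$. Therefore
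$$\mathbb E\langle q_m,\theta^*-u_m\rangle^2=O\Big(\frac{\alpha^2d}{\min\{n_p,B\}+d^2}\Big)=O(\epsilon_p^2),\tag6$$
where we used $\min\{n_p,B\}+d^2\ge(n_p/T)(B+d^2)$. The scalar rounding errors are at most $1/T\le\epsilon_p$. So
$$Y'_m=\langle\tilde z_m,\theta^*\rangle+\xi_m+\gamma_m,\qquad \mathbb E\gamma_m^2=O(\epsilon_p^2),$$
where $\xi_m=Y_m-\Delta_m$. Given the past, the $\xi_m$ are independent and centered, with variance at most $2/N_m$.

Equip $\mathbb R^M$ with the norm $\|v\|_*^2=\sum_m(N_m/n_p)v_m^2$. Let $\Pi$ be the orthogonal projection onto the subspace $\{(\langle\tilde z_m,\theta\rangle)_m:\theta\in\mathbb R^d\}$, which has dimension at most $d$. The fitted vector is the projection of $\Pi Y'$ onto a closed convex subset of this subspace, and that subset contains the true vector. The fitting error is therefore at most $\|\Pi\xi\|_*+\|\gamma\|_*$. Moreover $\mathbb E\|\Pi\xi\|_*^2\le2d/n_p\le2M\epsilon_p^2$.

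Apply (6) once more for the correction in step 4, and use $w_{m,p}\le N_m/n_p\le1/2$. This gives
$$\mathbb E\sum_mw_{m,p}D_{m,p}^2=O(M\epsilon_p^2).\tag7$$

**Removing the weights.** Let $X_{m,p}=(D_{m,p}-|\Delta_m|/2)_+$ and $F_p=\mathbb E\sum_mX_{m,p}$. The AM–GM inequality gives
$$D_{m,p}\le\frac{w_{m,p}D_{m,p}^2}{\epsilon_p}+\frac{\epsilon_p}{4w_{m,p}}.$$
For $p>1$, we have $|\hat\Delta_{m,p-1}|\le\frac32|\Delta_m|+X_{m,p-1}$ and $\epsilon_p\le\epsilon_{p-1}$. Hence
$$\frac{\epsilon_p}{4w_{m,p}}\le\frac{\epsilon_p}2+\frac38|\Delta_m|+\frac{\epsilon_p}{4\epsilon_{p-1}}X_{m,p-1}.$$
With (7), this yields $F_p/\epsilon_p\le O(M)+F_{p-1}/(4\epsilon_{p-1})$, where the last term is absent for $p=1$. Thus $F_p=O(M\epsilon_p)$.

**Regret.** Consider agent $m$ in phase $p+1$.

- If $D_{m,p}\ge\frac34|\Delta_m|$, its regret is at most $n_{p+1}|\Delta_m|\le4n_{p+1}X_{m,p}$.
- Otherwise $\hat\Delta_{m,p}$ has the correct sign and magnitude at least $|\Delta_m|/4$. The regret is then at most $|\Delta_m|(w_{m,p+1}n_{p+1}+1)\le4n_{p+1}\epsilon_p+2$.

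The first phase costs $O(M)$. Summing with (5) gives $O(\sqrt{\bar dMT}+MP)$, which is the stated bound. ∎

### A.5 Proof of Theorem 3

Since $T\ge dM$, we have $T/M\le t_0\le2T/M$. There are $O(\log M)$ checkpoints.

**Reference points.** Let $Z=\|v_{m,0}-v_{1,0}\|$ and $R=C_1M\sigma_0\sqrt d$. Fact 3 gives $\Pr(Z>R)\le M^{-4d}$ for large $C_1$. The search ball contains $(O(M))^d$ grid points. So for large $C_2$, the probability that an incorrect point has the received hash is at most $M^{-4d}$.

Outside these two events, $\rho_m=v_{1,0}$. In every case, $\|\rho_m-v_{1,0}\|\le R+Z$. By Cauchy–Schwarz, $\mathbb E\|\rho_m-v_{1,0}\|=O(M\sigma_0\sqrt d\,M^{-2d})$. Hence
$$\mathbb E\|\rho_m-\bar\rho\|=O(\sigma_0/M)=O\big(\sqrt{d/(MT)}\big).\tag8$$

**Regret.** Greedy play for an estimate with error $\xi$ has regret at most $2\max_{x\in\mathcal A_m}|\langle x,\xi\rangle|$ per round. By Fact 3, the first $t_0$ rounds cost each agent $O(d+\sqrt{dt_0\log A})=O(\sqrt{dT\log A/M})$.

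After checkpoint $p$, the error is
$$(\bar v_p-\theta^*)+\big(g_p-(\bar v_p-\bar\rho)\big)+(\rho_m-\bar\rho).$$
The first term has independent, centered, $O(\sigma_p/\sqrt M)$-subgaussian coordinates. So does the second, conditionally on $\bar v_p-\bar\rho$. By Fact 3 and (8), the expected regret per round is $O(\sigma_p\sqrt{\log A/M})$. This estimate is used for at most $3t_p$ rounds. Summing the geometric series, and then summing over agents, gives $O(\sqrt{dMT\log A})$.

**Communication.** At $p=0$, the hash has $O(d\log M)$ bits. Since $\|v_{m,0}-\rho_m\|\le R$, the uploaded and downloaded coordinates have average magnitude $O(M^{3/2})$ in grid steps. By concavity of the logarithm, they cost $O(d\log M)$ bits per agent.

For $p\ge1$, successive grids are nested. Each coordinate of $v_{m,p}-v_{m,p-1}$ has expected magnitude $O(\sigma_p)$. Each coordinate of $g_p-g_{p-1}$ has expected magnitude $O(\sigma_p/\sqrt M)$, because $\bar\rho$ cancels. Both are $O(1)$ grid steps. Each later checkpoint therefore costs $O(d)$ bits per agent in expectation. ∎

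### A.6 Proofs of the Corollaries

Write $\chi=MT/(B+d^2)$. In both corollaries $\chi\ge M/2$.

*Proof of Corollary 1.* The assumptions give $b_0=O(d)$ and $M\log\log T=O(\sqrt{dMT})$. Theorem 2 with $b=b_0+\frac d2\log_2\chi$ therefore gives regret $O(\sqrt{dMT})$. Since $\chi\to\infty$, this $b$ equals $(\frac12+o(1))d\log_2\chi$.

Conversely, fix $\eta$. As $M/d\to\infty$, the first term in Theorem 1 eventually exceeds $\Gamma\sqrt{dMT}$. The second term must then be at most $\Gamma\sqrt{dMT}$, so
$$b\ge\frac{d-2}{2(1+\eta)}\log_2\frac{c^2\chi}{\Gamma^2}.$$
Since $\eta$ is arbitrary, the formula follows.

The bound $\Omega(\sqrt{dMT})$ under unlimited communication is Assouad's standard argument. Give each agent the arms $\pm e_i$, spreading the agents evenly over $i\in[d]$. Draw $\theta^*$ uniformly from $\{\pm\epsilon\}^d$ with $\epsilon=\frac14\sqrt{d/(MT)}$. There are at most $2MT$ observations along unit vectors. So the KL divergences for flipping single coordinates average at most $4\epsilon^2MT/d=1/4$. By Pinsker's inequality, a constant fraction of the pulls is wrong in expectation, and each wrong pull costs $2\epsilon$. ∎

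*Proof of Corollary 2.* Apply Theorem 1 with $\eta=1/2$ and $\lfloor d/2\rfloor$ arms. For large $C$, its first term exceeds $\Gamma\sqrt{dMT}$, and $\chi\ge(\Gamma/c)^4$. Its second term then forces $2^{3b/d}\ge(c/\Gamma)\sqrt\chi\ge\chi^{1/4}$. ∎
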